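\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\Fun}{\mathcal F_{un}}
\newcommand{\Flc}{\mathcal F_{lc}}
\newcommand{\Flcd}{\mathcal F_{lcd}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hb}{H_{[\,]}}

\begin{document}

\title{\bf Limits of Log-concavity for Estimating a Multivariate Distribution Function with Interval-censored Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chu, Ling and Yuan proposed log-concavity of the distribution function as a compromise, for interval-censored data, between no shape constraint and a log-concave density. We determine how far the resulting gain in efficiency extends to $d$ event times per subject. We use the $L_2$ loss under the inspection distribution. The data are of current status type or have separated inspection times, and the inspection density is bounded above, and bounded away from zero on some open set. For $d=2$, the constraint removes only a logarithm: the minimax risk is of order $n^{-1/3}$ with it and $n^{-1/3}(\log n)^{1/2}$ without it. For every $d\ge3$, the two minimax risks are of the same order, logarithmic factors included. The reason is that log-concave distribution functions then have the same order of $L_2$ metric entropy as all distribution functions. By contrast, a log-concave density gives the rate $n^{-(d+2)/(3d+4)}$, up to logarithmic factors, in every dimension.
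\end{abstract}

\section{Introduction}

When subjects are examined only at occasional visits, an event time is recorded as an interval between two examinations. Often there are several such times for each subject. A dental study such as that of Vanobbergen et al.\ (2000) follows many teeth in each child, and questions about their order of emergence concern a joint distribution.

Let $X_1,\dots,X_n$ be independent random vectors in $[0,\infty)^d$ with distribution function $F_0$. The $j$th component of $X_i$ is inspected at a finite nonempty set of times $\mathcal T_{ij}\subset(0,1]$. The grid $\mathcal T_i:=\mathcal T_{i1}\times\dots\times\mathcal T_{id}$ cuts $[0,\infty)^d$ into rectangular cells, closed on the right. We observe the grid and the cell that contains $X_i$. Equivalently, the status of every component is known at each of its inspection times. A grid with a single point gives multivariate current status data.

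For $d=1$, the unconstrained maximum likelihood estimator (MLE) from current status data converges at the rate $n^{-1/3}$ (Groeneboom and Wellner, 1992). Concavity of $F_0$ improves the exponent to $2/5$ (D\"umbgen et al., 2004). Chu et al.\ (2024) weakened concavity to log-concavity of $F_0$, which allows multimodal densities and heavy tails. They proved existence, uniqueness and consistency of the corresponding MLE. In their simulations it is more accurate than the unconstrained MLE and more robust than the MLE of a log-concave density.

The same assumption is natural for any $d$. A log-concave density still has a log-concave distribution function (Pr\'ekopa, 1973), and so does any vector of independent components with log-concave distribution functions. The multivariate results known to us concern other classes. Gao and Wellner (2013) bounded the Hellinger error of the unconstrained current status MLE by $n^{-1/3}(\log n)^{(5d-4)/6}$. Blei et al.\ (2007) bounded the metric entropy of all distribution functions from both sides, and Fang et al.\ (2021) gave related minimax bounds in regression. These lower bounds do not impose log-concavity. In the plane, the entropy bound of Blei et al.\ (2007) and that of Kim and Samworth (2016) for log-concave densities both carry logarithmic factors.

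In this article, we show that the gain from a log-concave distribution function disappears as the dimension grows. Under the design conditions of Section \ref{s:main}, the minimax $L_2$ risk improves by a power of $n$ when $d=1$, by the factor $(\log n)^{1/2}$ when $d=2$, and by at most a constant when $d\ge3$. The last statement is the main result. Its proof transfers any difficult family of distribution functions into the log-concave class, so it does not require the power of the logarithm in the unconstrained rate to be known.

The following heuristic locates the threshold. Add a bump to a smooth $F_0$ on a rectangle with sides $w_1,\dots,w_d$. The density stays nonnegative if the height is a small multiple of $\prod_jw_j$. Log-concavity survives if the height is a small multiple of $\min_jw_j^2$. For $d=1$, the second requirement is the stronger one. For $d=2$, it costs nothing on squares but rules out the elongated rectangles that produce the logarithm. For $d\ge3$, it costs nothing on a fixed proportion of all dyadic shapes of a given volume.

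The rest of the article has three sections and two appendices. Section \ref{s:main} states the statistical results. Section \ref{s:entropy} presents the entropy bounds and the construction behind them. Section \ref{s:disc} discusses their scope. All proofs are in the appendices.

\section{Estimation under log-concavity}\label{s:main}

Let $\Fun$ be the set of all distribution functions on $[0,\infty)^d$. Let $\Flc$ consist of those that are log-concave, and $\Flcd$ of those with a log-concave density. Thus $\Flcd\subset\Flc\subset\Fun$. In analogy with the empirical inspection distribution of Chu et al.\ (2024), define
\[
M(B):=\E\,\frac{|\mathcal T_1\cap B|}{|\mathcal T_1|},\qquad B\subset[0,1]^d .
\]
We write $\|\cdot\|_M$ for the norm of $L_2(M)$ and $\|\cdot\|$ for that of $L_2([0,1]^d)$. We use three conditions.
\begin{enumerate}[label=(A\arabic*)]
\item The grids are i.i.d.\ and independent of the event times. For some $\tau>0$, distinct points of each $\mathcal T_{ij}$ are at least $\tau$ apart.
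\item On some nonempty open set $U\subset(0,1)^d$, the measure $M$ has a density bounded away from zero and infinity.
\item $M$ has a bounded density on $[0,1]^d$.
\end{enumerate}
The separation in (A1) is vacuous for current status data. The minimax risk of a class $\mathcal F$ is
\[
R_n(\mathcal F):=\inf_{\hat F}\sup_{F\in\mathcal F}\E_F\|\hat F-F\|_M .
\]
Positive constants $c$ and $C$ may change from line to line. They may depend on $d$, the design and the objects fixed in a statement, but not on $n$ or $\eps$. The symbol $\asymp$ means equality up to such constants, for large $n$ or small $\eps$.

Let $H(\eps,\mathcal F)$ and $\Hb(\eps,\mathcal F)$ be the logarithms of the covering and bracketing numbers under $\|\cdot\|$. Put $H(\eps):=H(\eps,\Fun)$ and
\[
\Lambda(\eps):=\sup_{\eps\le\delta\le1}\delta H(\delta),\qquad
\rho_n:=\{\Lambda(1/n)/n\}^{1/3}.
\]
It is classical that $H(\eps)\asymp1/\eps$ for $d=1$. For $d\ge2$, Blei et al.\ (2007) proved that
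\begin{equation}\label{e:BGL}
c\,\eps^{-1}\{\log(1/\eps)\}^{d-1}\le H(\eps)\le C\eps^{-1}\{\log(1/\eps)\}^{d-1/2}
\end{equation}
for small $\eps$, and that the upper bound is the exact order when $d=2$.

\begin{theorem}\label{t:main}
Suppose that {\rm(A1)--(A3)} hold.
\begin{enumerate}[\rm(i)]
\item If $d=1$, then $R_n(\Flc)\asymp n^{-2/5}$ and $R_n(\Fun)\asymp n^{-1/3}$.
\item If $d=2$, then $R_n(\Flc)\asymp n^{-1/3}$ and $R_n(\Fun)\asymp n^{-1/3}(\log n)^{1/2}$.
\item If $d\ge3$, then $R_n(\Flc)\asymp R_n(\Fun)\asymp\rho_n$. In particular, for large $n$,
\[
c\,n^{-1/3}(\log n)^{(d-1)/3}\le R_n(\Flc)\le Cn^{-1/3}(\log n)^{(2d-1)/6}.
\]
\item For every $d$ and large $n$,
\[
c\,n^{-(d+2)/(3d+4)}\le R_n(\Flcd)\le Cn^{-(d+2)/(3d+4)}(\log n)^{C}.
\]
\end{enumerate}
The lower bounds require only {\rm(A1)} and {\rm(A2)}.
\end{theorem}
\begin{proof}See Appendix \ref{a:stat}.\end{proof}

The exponents in (i) are the familiar ones, and the unconstrained rate in (ii) rests on the entropy result of Blei et al.\ (2007). They are included for comparison.

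\begin{remark}
Chu et al.\ (2024) use an $L_1$ loss. Our proof gives the lower bounds $cn^{-2/5}$ for $d=1$ and $cn^{-1/3}$ for $d\ge2$ over $\Flc$ in $L_1(M)$ as well. Hence the gain in that loss is also at most logarithmic when $d\ge2$.
\end{remark}

The lower bound in (iii) is not caused by irregular behavior near the boundary or by unknown margins. It holds locally, in the following sense.

\begin{theorem}\label{t:local}
Suppose that {\rm(A1)} and {\rm(A2)} hold and that $F_0\in\Fun$ has a density bounded away from zero on $U$. For $\eta>0$, let $\mathcal N_\eta$ be the set of $F\in\Fun$ such that $F-F_0$ is infinitely differentiable, has compact support in $U$, and has all partial derivatives of orders $0,\dots,d-1$ bounded by $\eta$. There is a constant $c>0$, not depending on $\eta$, such that
\[
R_n(\mathcal N_\eta)\ge c\rho_n\quad\text{for all sufficiently large }n.
\]
Suppose also that $d\ge3$, that $F_0\in\Flc$, and that $\log F_0$ has a continuous negative definite Hessian on $U$. Then the same bound holds for $\mathcal N_\eta\cap\Flc$.
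\end{theorem}
\begin{proof}See Appendix \ref{a:stat}.\end{proof}

All members of $\mathcal N_\eta$ have the same $(d-1)$-dimensional margins. The theorem also shows that no other constraint improves the rate if, at some such $F_0$, it is preserved by perturbations that have compact support in $U$ and small derivatives of order less than $d$.

In the plane, the rate in (ii) is attained by the analogue of the estimator of Chu et al.\ (2024) when the cells are not too improbable. Let $l(F)$ be the sum over subjects of the logarithm of the probability that $F$ assigns to the observed cell.

\begin{theorem}\label{t:mle}
Let $d=2$ and suppose that {\rm(A1)} and {\rm(A3)} hold. Suppose that $F_0\in\Flc$ assigns probability at least $p_*>0$ to every cell of almost every grid. If $\hat F_{lc}\in\Flc$ satisfies $l(\hat F_{lc})\ge\sup_{F\in\Flc}l(F)-1$, then, in outer probability,
\[
\|\hat F_{lc}-F_0\|_M=O_p(n^{-1/3}).
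\]
\end{theorem}
\begin{proof}See Appendix \ref{a:stat}.\end{proof}

\section{Metric entropy}\label{s:entropy}

The preceding results follow from a comparison of the sizes of the three classes.

\begin{theorem}\label{t:entropy}
As $\eps\to0$, the following hold.
\begin{enumerate}[\rm(i)]
\item If $d\le2$, then $H(\eps,\Flc)\asymp\Hb(\eps,\Flc)\asymp\eps^{-d/2}$.
\item If $d\ge3$, then $H(\eps,\Flc)\asymp H(\eps,\Fun)\asymp\Lambda(\eps)/\eps$.
\item For every $d$, we have $c\,\eps^{-d/(d+2)}\le H(\eps,\Flcd)\le C\eps^{-d/(d+2)}\{\log(1/\eps)\}^C$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix \ref{a:entropy}.\end{proof}

For (i), we split a log-concave function by level sets, as do Doss and Wellner (2016) and Kim and Samworth (2016). We also refine a partition near a boundary, as do Guntuboyina and Sen (2013) and Gao and Wellner (2017). The additional fact that removes the logarithm is that the increments of a distribution function are bounded by those of its margins.

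Part (ii) rests on two lemmas. The first says that the normalized entropy $\Lambda$ is already attained, up to a constant, at a much coarser resolution. Its proof uses a coarse version of the tensor product decompositions of hyperbolic cross approximation (D\~ung et al., 2018).

\begin{lemma}\label{l:scale}
For each $\alpha\in(0,1)$ there is a constant $C$ such that $\Lambda(\eps)\le C\Lambda(\eps^\alpha)$ for all sufficiently small $\eps$.
\end{lemma}
\begin{proof}See Appendix \ref{a:entropy}.\end{proof}

The second lemma is the construction. We take a packing of $\Fun$ at the coarse resolution and place shrunken copies of its members in many small tiles. Shrinking by a factor $m$ multiplies the height of a distribution function by $m^{-d}$ and its derivatives of order $q$ by $m^{q-d}$. The difficulty is that the copies have irregular margins. These accumulate along rows of tiles, and subtracting them can make the density negative. Translating the copies at random within their tiles first makes the subtraction possible.

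\begin{lemma}\label{l:tile}
Let $Q\subset(0,1)^d$ be a closed cube and let $0<c_0\le1$. For all sufficiently small $\eps$, there is a finite set $\mathcal G_\eps$ of infinitely differentiable functions supported in $Q$ such that:
\begin{enumerate}[\rm(a)]
\item $\partial_1\cdots\partial_d\,g\ge-c_0$ for all $g\in\mathcal G_\eps$;
\item all partial derivatives of orders $0,\dots,d-1$ of each $g\in\mathcal G_\eps$ are bounded by $C\eps^{1/(2d)}$;
\item $\eps\le\|g-g'\|\le C\eps$ for distinct $g,g'\in\mathcal G_\eps$;
\item $\log|\mathcal G_\eps|\ge c\Lambda(\eps)/\eps$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix \ref{a:entropy}.\end{proof}

Property (b) controls the Hessian when $d\ge3$, and this is why log-concavity is preserved.

\section{Discussion}\label{s:disc}

For one event time, a log-concave distribution function lies strictly between the other two models in terms of rates. Under our design conditions, this remains true for two event times only by a logarithmic factor, and it fails for three or more. A log-concave density restricts derivatives of $F$ of order $d+2$, and it keeps a polynomial advantage in every dimension.

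These are statements about the order of worst-case risks. They do not exclude better constants, or faster convergence at special distributions. We have not determined the power of the logarithm in $\rho_n$ for $d\ge3$. Blei et al.\ (2007) relate it to the small ball problem for the Brownian sheet, and Theorem \ref{t:entropy} transfers any sharpening of \eqref{e:BGL} to $\Flc$. The comparison up to constants is proved for $L_2$ loss and separated inspections. Inspections that can be arbitrarily close are not covered, and we do not address the computation of the bivariate MLE.

\appendix
\section{Appendix: Proofs for Section \ref{s:entropy}}\label{a:entropy}

The restrictions of members of $\Fun$ to the unit cube are the distribution functions of measures of mass at most one on that cube. If random vectors $X,X'$ have distribution functions $F,F'$, then
\begin{equation}\label{e:move}
\|F-F'\|^2\le\int_{[0,1]^d}|F-F'|\le\E\sum_j|X_j-X_j'|.
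\end{equation}
In particular, moving the mass of a subprobability measure by at most $w$ in each coordinate changes its distribution function by at most $\sqrt{dw}$ in norm. We also use $\log(1+x)\le\sqrt x$ for $x\ge0$.

\begin{proof}[Proof of Lemma \ref{l:scale}]
It suffices to prove $H(\eps)\le C\Lambda(\eps^\alpha)/\eps$ for all $\eps$ below some $\eps_0$. Indeed, this gives $\delta H(\delta)\le C\Lambda(\eps^\alpha)$ for $\eps\le\delta\le\eps_0$, and larger $\delta$ are covered by the definition of $\Lambda$. Put
\[
D:=\lfloor\eps^{-\alpha/(3d)}\rfloor,\qquad A:=\lceil18d/\alpha\rceil,\qquad\lambda:=1+\Lambda(\eps^\alpha).
\]
For small $\eps$ we have $D^{-A}\le\eps^3$ and $\lambda\le C\Lambda(\eps^\alpha)$.

\emph{Step 1: histograms.} Let $\mathcal H$ be the set of distribution functions of subprobability measures on $[0,1]^d$ whose densities are constant on the $D^d$ cubes of side $1/D$. We claim that
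\begin{equation}\label{e:hist}
H(\delta,\mathcal H)\le\lambda/\delta\qquad\text{for all }\delta>0.
\end{equation}
For $\delta\ge\eps^\alpha$, this follows from the definition of $\Lambda$. For $\delta<\eps^\alpha\le D^{-3d}$, round the mass of each cube down to a multiple of $\delta D^{-d}$. This gives
\[
H(\delta,\mathcal H)\le D^d\log(1+D^d/\delta)\le D^{3d/2}\delta^{-1/2}\le1/\delta .
\]

\emph{Step 2: piecewise histograms.} For $a\in\{0,\dots,A-1\}^d$, divide the unit cube into $B$ congruent rectangles $R$ with sides $D^{-a_1},\dots,D^{-a_d}$. Let $\mathcal W_a$ consist of the functions that equal $w_RG_R$ on each $R$, after $R$ is rescaled to the unit cube. Here $G_R\in\mathcal H$, $w_R\ge0$ and $\sum_Rw_R\le1$. We claim that
\begin{equation}\label{e:W}
H(2\gamma,\mathcal W_a)\le(\lambda+2)/\gamma\qquad\text{for all }\gamma>0.
\end{equation}
Round each $w_R$ down to a multiple $\bar w_R$ of $\theta:=B\gamma^2$. The squared error is at most $B^{-1}\theta\sum_Rw_R\le\gamma^2$. Let $k:=\lfloor1/\theta\rfloor$. If $k=0$, there is only one possible vector $\bar w$. Otherwise, the logarithm of the number of possible vectors is at most
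\[
\log\binom{B+k}{k}\le k\log(1+B/k)+B\log(1+k/B)\le2\sqrt{Bk}\le2/\gamma .
\]
Given $\bar w$, approximate $G_R$ within $\gamma/\bar w_R$ whenever $\bar w_R>0$. This adds an error of at most $\gamma$. By \eqref{e:hist}, it adds at most $\sum_R\lambda\bar w_R/\gamma\le\lambda/\gamma$ to the entropy. This proves \eqref{e:W}.

\emph{Step 3: decomposition.} Let $P^j_k$ act on measures by spreading mass uniformly, in coordinate $j$, over each grid interval of length $D^{-k}$. Put $S^j_0:=P^j_1$ and $S^j_k:=P^j_{k+1}-P^j_k$ for $k\ge1$. For a subprobability measure $\mu$ on the cube,
\[
\prod_jP^j_A\,\mu=\sum_{a\in\{0,\dots,A-1\}^d}S_a\mu,\qquad S_a:=\prod_jS^j_{a_j}.
\]
By \eqref{e:move}, the distribution function of the left side is within $\sqrt{dD^{-A}}\le\eps/2$ of that of $\mu$.

Fix $a$ and a rectangle $R$ from Step 2. The measure $S_a(\mu|_R)$ is carried by $R$. If $a_j\ge1$, integrating it over coordinate $j$ gives zero. If $a_j=0$, then $R$ spans the whole of $[0,1]$ in coordinate $j$. Its distribution function therefore vanishes on the unit cube outside $R$.

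Now expand $S_a$ into at most $2^d$ signed products of the operators $P^j_k$. Each product maps $\mu|_R$ to a histogram of mass $\mu(R)$ on the subdivision of $R$ into $D^d$ congruent parts. Hence the distribution function of $S_a\mu$ is a signed sum of at most $2^d$ members of $\mathcal W_a$.

There are at most $(2A)^d$ terms in total. Applying \eqref{e:W} to each with $\gamma=\eps/\{4(2A)^d\}$ yields $H(\eps)\le4(2A)^{2d}(\lambda+2)/\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:tile}]
Write $Q=x_0+[0,h]^d$. Fix an infinitely differentiable univariate distribution function $\Psi$ with $\Psi(0)=0$, $\Psi(1)=1$ and $\Psi'\le2$. For a finitely supported array $p:\mathbb Z^d\to\R$, define
\[
\Phi p(x):=\sum_zp(z)\prod_j\Psi(x_j-z_j).
\]
This is the distribution function of a signed measure that spreads the mass $p(z)$ smoothly over $z+[0,1]^d$. Its density there is $p(z)$ times a factor in $[0,2^d]$.

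\emph{Step 1: patterns.} Let $\alpha:=1/(12d^3)$, and let $\delta_0$ be a small constant depending only on $d$. Choose $\delta'\in[\eps^\alpha,1]$ with $\delta'H(\delta')\ge\Lambda(\eps^\alpha)/2$, and put $\delta:=\min(\delta',\delta_0)$. For small $\eps$, monotonicity of $H$ and Lemma \ref{l:scale} give
\begin{equation}\label{e:delta}
\eps^\alpha\le\delta\le\delta_0,\qquad\delta H(\delta)\ge c\Lambda(\eps).
\end{equation}
There are $F_1,\dots,F_V\in\Fun$ with pairwise distances at least $\delta$ and $\log V\ge H(\delta)$. We have $V\ge256$ if $\delta_0$ is small.

Put $D:=\lceil16d/\delta^2\rceil$. Let $p_u(z)$, for $z\in\{0,\dots,D-1\}^d$, be the masses that $F_u$ gives to the cubes of side $1/D$ partitioning $[0,1]^d$. We call $p_u$ a pattern. By \eqref{e:move}, $\|\Phi p_u(D\,\cdot)-F_u\|\le\delta/4$. Therefore
\begin{equation}\label{e:sep}
\int_{[0,D]^d}(\Phi p_u-\Phi p_{u'})^2\ge D^d\delta^2/4\qquad(u\ne u').
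\end{equation}

\emph{Step 2: balancing the margins.} Put $b:=D^{2d}$. A block is the lattice cube $\{0,\dots,6Db-1\}^d$. Divide its lower corner $\{0,\dots,3Db-1\}^d$ into $b^d$ tiles of side $3D$. Give tile $t$ a label $u_t\in\{1,\dots,V\}$ and an offset $\xi_t\in\{D,\dots,2D-1\}^d$. Place the pattern $p_{u_t}$ in that tile, translated by $\xi_t$ from the tile's lower corner. Let $\pi$ be the sum of the placed patterns. Call $\pi$ admissible if its sum along every lattice line parallel to an axis is at most $2bD^{1-d}$.

Fix the labels and choose the offsets independently and uniformly. A line through the lower corner region meets $b$ tiles. Their contributions are independent and lie in $[0,1]$. Each has mean at most $D^{1-d}$, because the $d-1$ transverse coordinates of the offset are uniform on $D^{d-1}$ values. By Hoeffding's inequality, the probability that $\pi$ is not admissible is at most
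\[
d(3Db)^{d-1}\exp(-2bD^{2-2d})=d(3D^{2d+1})^{d-1}e^{-2D^2}\le1/2,
\]
provided $\delta_0$ is small. Averaging over the labels, we obtain offsets for which at least half of all labelings are admissible. These offsets are fixed from now on.

Let $K_j$ sum an array along each line parallel to axis $j$ and spread the sum equally over the positions $3Db\le z_j<6Db$ of that line. These operators commute. For an admissible $\pi$, define
\[
\nu:=\prod_{j=1}^d(\mathrm{Id}-K_j)\,\pi=\sum_{I\subset\{1,\dots,d\}}(-1)^{|I|}\prod_{j\in I}K_j\,\pi .
\]
The $2^d$ terms occupy different corner regions of the block. Admissibility gives $0\le K_j\pi\le D^{-d}$. Applying $K_{j'}$ for a further coordinate $j'$ averages $3Db$ entries and preserves this bound. Consequently,
\begin{equation}\label{e:nu}
\nu\ge-D^{-d},\qquad\sum_z|\nu(z)|\le2^db^d,\qquad\nu=\pi\ \text{on the tiles}.
\end{equation}
All line sums of $\nu$ vanish, so $\Phi\nu$ vanishes outside $[0,6Db]^d$.

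\emph{Step 3: shrinking.} For an integer $m\ge1$, arrange $m^d$ blocks in a cube of side $L:=6Dbm$. It contains $J:=(bm)^d$ tiles. A labeling $\omega$ of these tiles that is admissible in every block produces an array $\nu^\omega$. Define
\[
g_\omega(x):=\frac\kappa J\,\Phi\nu^\omega\Big(\frac{L(x-x_0)}h\Big),\qquad\kappa:=c_0(h/12)^d .
\]
This function is infinitely differentiable and supported in $Q$. By \eqref{e:nu},
\[
\partial_1\cdots\partial_d\,g_\omega\ge-\kappa J^{-1}(L/h)^d\,2^dD^{-d}=-c_0,
\]
which is (a). Only one block contributes at any point. Hence, again by \eqref{e:nu}, every partial derivative of order at most $d-1$ is bounded by
\begin{equation}\label{e:der}
CJ^{-1}b^dL^{d-1}=C(6Db)^{d-1}/m .
\end{equation}

\emph{Step 4: separation.} There are at least $2^{-J}V^J$ admissible labelings. At most $2^JV^{J/4}$ labelings differ from a given one in fewer than $J/4$ tiles. Greedy selection gives at least $4^{-J}V^{3J/4}\ge V^{J/2}$ admissible labelings, any two of which differ in at least $J/4$ tiles.

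Consider the operator $\Delta G(x):=\sum_{e\in\{0,1\}^d}(-1)^{e_1+\dots+e_d}G(x-De)$, whose norm on $L_2(\R^d)$ is at most $2^d$. For $G=\Phi\nu^\omega$, the value $\Delta G(x)$ is the mass of the box $\prod_j(x_j-D,x_j]$. Let $y_t$ be the lower corner of the pattern placed in tile $t$, and let $x\in y_t+[0,D]^d$. By the range of the offsets, the box lies inside tile $t$. It contains all of that pattern's mass below $x$. Thus
\[
\Delta\Phi\nu^\omega(x)=\Phi p_{\omega_t}(x-y_t).
\]
Summing \eqref{e:sep} over the tiles where two selected labelings differ, we find
\[
\|g_\omega-g_{\omega'}\|^2\ge\frac{\kappa^2}{J^2}\Big(\frac hL\Big)^d4^{-d}\cdot\frac J4\cdot\frac{D^d\delta^2}4=\frac{c_1^2\delta^2}{J^2},
\qquad c_1:=\frac\kappa4\Big(\frac h{24}\Big)^{d/2}.
\]

\emph{Step 5: choice of $m$.} Take $m:=\lfloor b^{-1}(c_1\delta/\eps)^{1/d}\rfloor$. Since $D\le C\delta^{-2}$, $b\le C\delta^{-4d}$ and $\delta\ge\eps^\alpha$, we have $m\ge1$ for small $\eps$. The selected functions are then $\eps$-separated, and \eqref{e:der} is at most
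\[
C\eps^{1/d}\delta^{-(4d+2)(d-1)-4d-1}\le C\eps^{1/d}\delta^{-6d^2}\le C\eps^{1/(2d)}.
\]
This is (b). Moreover $J\ge2^{-d}c_1\delta/\eps$. By \eqref{e:delta}, the logarithm of the number of selected functions is at least $(J/2)\log V\ge c_2\Lambda(\eps)/\eps$ for some constant $c_2\in(0,1]$.

For the upper bound in (c), we pass from a global to a local packing, as in Yang and Barron (1999). By (a), adding $g_\omega$ to the uniform distribution function on the unit cube gives a member of $\Fun$. That class is covered by balls of radius $2\eps/c_2$, and the logarithm of their number is at most $c_2\Lambda(\eps)/(2\eps)$. One ball therefore contains at least $\exp\{c_2\Lambda(\eps)/(2\eps)\}$ of the selected functions. We take the corresponding $g_\omega$ as $\mathcal G_\eps$.
\end{proof}

We next record two standard facts about perturbations.

\emph{Stability.} Let $f$ be log-concave. Suppose that, near a closed cube $Q$, it is positive and $\log f$ has a continuous negative definite Hessian. Then $f+g$ is log-concave whenever $g$ is supported in $Q$ and has sufficiently small $C^2$ norm. Indeed, the Hessian of $\log(f+g)$ stays negative definite near $Q$, and the function is unchanged elsewhere. A locally concave function on a convex set is concave.

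Let $F_*$ have density $f_*(x):=\prod_jx_je^{-x_j}$. Stability applies to both $f_*$ and $F_*$ on any closed cube in $(0,1)^d$. For $F_*$, note that $G(x)=1-(1+x)e^{-x}$ satisfies $G^2(\log G)''=e^{-x}(1-x-e^{-x})<0$ for $x>0$.

\emph{Bumps.} Fix an integer $r\ge d$, a cube $Q=x_0+[0,h]^d\subset(0,1)^d$, and a nonzero infinitely differentiable $\chi$ with compact support in $(0,1)^d$. For $\omega\in\{0,1\}^{m^d}$, consider
\begin{equation}\label{e:bump}
g_\omega(x):=\kappa m^{-r}\sum_{z\in\{0,\dots,m-1\}^d}\omega_z\,\chi\{m(x-x_0)/h-z\}.
\end{equation}
Its derivatives up to order $r$ are bounded by $C\kappa$. For a small constant $\kappa$, stability shows that $F_*+g_\omega\in\Flc$ if $r=\max(d,2)$, and that $F_*+g_\omega\in\Flcd$ if $r=d+2$. For $m^d\ge8$, the Varshamov--Gilbert bound (Tsybakov, 2009, Lemma 2.9) gives at least $2^{m^d/8}$ vectors $\omega$ with pairwise Hamming distances at least $m^d/8$. The corresponding functions have pairwise $L_1$ and $L_2$ distances between $cm^{-r}$ and $Cm^{-r}$.

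\begin{proof}[Proof of Theorem \ref{t:entropy}]
The bumps give the lower bound $c\eps^{-d/r}$. This proves the lower bounds in (i) and (iii), since a bracket of size $\eps$ lies in a ball of radius $\eps$.

\emph{Part (ii).} Apply Lemma \ref{l:tile} with $3\eps$ in place of $\eps$ and with $c_0\le\min_Qf_*$. By (a), (b) and stability, $F_*+\mathcal G_{3\eps}\subset\Flc$ for small $\eps$. Hence, by Lemma \ref{l:scale},
\[
H(\eps,\Flc)\ge c\Lambda(3\eps)/\eps\ge c\Lambda(\eps^{1/2})/\eps\ge c\Lambda(\eps)/\eps .
\]
Conversely, $H(\eps,\Flc)\le H(\eps)\le\Lambda(\eps)/\eps$.

\emph{Upper bound in (i).} We use the following result of Gao and Wellner (2017). The concave functions on $[0,1]^d$ that are bounded in absolute value by $B$ have $L_2$ bracketing entropy at most
\begin{equation}\label{e:GW}
C(B/\eps)^{d/2}\qquad\text{for all }\eps>0 .
\end{equation}
On a rectangle, the relative size of a bracket means its $L_2$ size after the rectangle is rescaled to the unit cube. For integers $k\ge0$, put
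\[
\gamma_k(u):=\min\{(u-e^{-k-1})_+,\ e^{-k}-e^{-k-1}\},\qquad a_k:=(k+2)^{3/2}e^{-k/2}.
\]
Then $\sum_k\gamma_k(u)=u$ on $[0,1]$. The map $t\mapsto\gamma_k(e^t)$ is nondecreasing and $e^{-k}$-Lipschitz. Constants below do not depend on $k$. If $\eps\ge e^{-k}$, the single bracket $[0,e^{-k}]$ covers every $\gamma_k\circ F$. In Steps 1 and 2 we therefore assume $\eps<e^{-k}$, and we take $d=2$.

\emph{Step 1.} Let $F:[0,1]^2\to[0,1]$ range over the log-concave functions that are nondecreasing and $(k+1)$-Lipschitz in each variable. We show that the functions $\gamma_k\circ F$ have bracketing entropy at most $Ca_k/\eps$.

Let $s$ be the smallest integer such that
\[
2^s\ge\min\{(e^{-k}/\eps)^2,\ 2(k+1)e^{k+2}\}.
\]
Record the set $\Gamma$ of vertices of the grid of mesh $2^{-s}$ at which $F\ge e^{-k-2}$. By monotonicity, $\Gamma$ is described by a monotone lattice path. The logarithm of the number of possibilities is at most $C2^s$. Bounding the minimum above by the geometric mean shows that $C2^s\le Ca_k/\eps$.

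Call a dyadic square of side $2^{-r}$, $r\le s$, full if its lower left corner is in $\Gamma$. Call it empty if its upper right corner is not in $\Gamma$, and mixed otherwise. Each diagonal of squares contains at most one mixed square, so there are at most $2^{r+1}$ mixed squares of side $2^{-r}$. Starting from the unit square, subdivide mixed squares until level $s$. The resulting partition has at most $4\cdot2^r$ full squares of side $2^{-r}$.

On empty squares, $\gamma_k\circ F=0$. For the mixed squares at level $s$ there are two cases. If $2^s\ge2(k+1)e^{k+2}$, the Lipschitz condition gives $F<2e^{-k-2}<e^{-k-1}$ on them, so again $\gamma_k\circ F=0$. Otherwise $2^s\ge(e^{-k}/\eps)^2$. We then use the bracket $[0,e^{-k}]$, which contributes at most $2^{s+1}4^{-s}e^{-2k}\le2\eps^2$ to the squared size.

On a full square, $\log F$ is concave with values in $[-k-2,0]$. By \eqref{e:GW}, brackets for $\gamma_k\circ F$ of relative size $\eps_r$ require entropy at most $C(k+2)e^{-k}/\eps_r$. At level $r$, take $\eps_r:=\eps\,2^{r/2+(r-s)/4}$. The total squared size and the total entropy are at most
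\[
\sum_{r\le s}4\cdot2^r4^{-r}\eps_r^2\le C\eps^2,\qquad
C(k+2)e^{-k}\sum_{r\le s}\frac{2^r}{\eps_r}\le\frac{C(k+2)e^{-k}2^{s/2}}\eps\le\frac{Ca_k}\eps .
\]
Rescaling $\eps$ by a constant completes this step.

\emph{Step 2.} We extend the same bound to $F\in\Flc$. The margins $F_1,F_2$ are log-concave, being pointwise limits of log-concave functions. Let $\beta_j:=\inf\{x\ge0:F_j(x)\ge e^{-k-1}\}$. If some $\beta_j>1$, then $\gamma_k\circ F=0$ on the unit square. Otherwise, for $\beta_j+w\le x<x'$ with $w>0$, concavity of $\log F_j$ and $F_j\le1$ give
\begin{equation}\label{e:lip}
F_j(x')-F_j(x)\le\log F_j(x')-\log F_j(x)\le(k+1)(x'-x)/w .
\end{equation}
The increment of $F$ in coordinate $j$ is at most that of $F_j$, so it obeys the same bound.

Let $\zeta=2^{-i_0}$ be the largest power of two not exceeding $(\eps e^k)^2$. Round each $\beta_j$ up to a multiple $\bar\beta_j$ of $\zeta$. Recording these numbers adds at most $2\log(2+1/\zeta)\le Ce^{-k}/\eps$ to the entropy. Where $x_j<\bar\beta_j-\zeta$ for some $j$, we have $\gamma_k\circ F=0$. On the two strips $|x_j-\bar\beta_j|\le\zeta$, the bracket $[0,e^{-k}]$ has squared size at most $4\eps^2$. The rest of the unit square is covered by the rectangles
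\[
(\bar\beta_1+[2^{-i},2^{1-i}])\times(\bar\beta_2+[2^{-i'},2^{1-i'}]),\qquad1\le i,i'\le i_0 .
\]
By \eqref{e:lip}, Step 1 applies on each of them after rescaling. Use brackets of relative size $\eps2^{(i+i')/4}$. Their total squared size is at most $\eps^2\sum2^{-(i+i')/2}\le C\eps^2$. Their total entropy is at most $Ca_k\eps^{-1}\sum2^{-(i+i')/4}\le Ca_k/\eps$.

\emph{Step 3.} Take brackets of size $\eps e^{-k/4}$ for $\gamma_k\circ F$ and add them over $k$. For all large $k$ a single bracket suffices. The sum has size at most $C\eps$, and the entropy is at most $C\eps^{-1}\sum_ka_ke^{k/4}\le C/\eps$. This proves the bound for $d=2$.

For $d=1$, define $\bar\beta_1$ and the strip as in Step 2. On $[\bar\beta_1,\bar\beta_1+1]$, the function $\log F$ is concave with values in $[-k-1,0]$, so \eqref{e:GW} applies directly. Recording $\bar\beta_1$ adds at most $\log(2+1/\zeta)\le C(e^{-k}/\eps)^{1/2}$. Thus level $k$ has entropy at most $C\{(k+1)e^{-k}/\eps\}^{1/2}$, and Step 3 gives $C\eps^{-1/2}$.

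\emph{Upper bound in (iii).} Call a density isotropic if it has mean zero and identity covariance. There are constants $A_0,A_1>0$, depending only on $d$, such that every isotropic log-concave density satisfies $f(x)\le e^{A_0-A_1|x|}$ (Kim and Samworth, 2016). Given a small $\delta$, let $\ell:=C\log(1/\delta)$ and
\[
B_f:=\{(x,t):|x|\le\ell,\ -\ell\le t\le\log f(x)\}.
\]
This convex set lies in a ball of radius $2\ell$ in $\R^{d+1}$. For large $C$, the function $x\mapsto\int e^t1_{B_f}(x,t)\,dt$ is within $\delta$ of $f$ in $L_1$. Two such functions differ in $L_1$ by at most $e^{A_0}$ times the volume of the symmetric difference of the sets.

Convex subsets of the unit ball in $\R^{d+1}$ have Hausdorff entropy at most $Cu^{-d/2}$ at scale $u$ (Bronshtein, 1976). For such sets, the volume of the symmetric difference is at most a constant times the Hausdorff distance. Hence the isotropic log-concave densities have a $\delta$-net in $L_1$, consisting of densities, whose log-cardinality is at most $C(\ell^{d+1}/\delta)^{d/2}$.

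Now let $X$ have distribution function $F\in\Flcd$. Write $X=\mu+SZ$, where $Z$ is isotropic, and let $\sigma_j^2$ be the variance of $X_j$. If some $\sigma_j>1/\eps$, the univariate density bound gives $P(0\le X_j\le1)\le C\eps$. If $\sigma_j\le1/\eps$ and $\mu_j>1+\eps^{-2}$, Chebyshev's inequality gives the same conclusion. In both cases $\|F\|\le C\eps$.

In the remaining case, all entries of $\mu$ and $S$ are at most $2\eps^{-2}$ in absolute value. Round them to multiples of $\eps^2$. By \eqref{e:move}, this changes $F$ by at most $C\eps$, and it adds $C\log(1/\eps)$ to the entropy. Next replace the density of $Z$ by its approximation in the net. Affine maps do not increase total variation. On the unit cube, the resulting change in the distribution function is therefore $\delta(G_1-G_2)$ for some $G_1,G_2\in\Fun$. It follows that
\[
H(C\eps,\Flcd)\le C\log(1/\eps)+C(\ell^{d+1}/\delta)^{d/2}+2H(\eps/\delta).
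\]
Taking $\delta=\eps^{2/(d+2)}$ and using the upper bound on $H$ from Section \ref{s:main} completes the proof.
\end{proof}

\section{Appendix: Proofs for Section \ref{s:main}}\label{a:stat}

Under (A1), a grid has at most $(1+1/\tau)^d$ points. Thus, for measurable $\varphi\ge0$,
\begin{equation}\label{e:grid}
\E\sum_{t\in\mathcal T_1}\varphi(t)\le C\int\varphi\,dM .
\end{equation}
For the lower bounds, we shrink $U$ so that its closure lies in $(0,1)^d$. We then fix a closed cube $Q$ of side $h<\tau$ with $Q+[-h,h]^d\subset U$.

\begin{lemma}\label{l:fano}
Suppose that {\rm(A1)} and {\rm(A2)} hold and that $F_0$ has density at least $c_0>0$ on $U$. Let $\mathcal G$ be a set of at least four infinitely differentiable functions supported in $Q$, with $F_0+g\in\Fun$ and $|g|\le c_0h^d/2$ for all $g\in\mathcal G$. Let $p\in\{1,2\}$. Suppose that their pairwise Lebesgue $L_p$ distances are at least $\eps$ and their pairwise $L_2$ distances are at most $\eps'$. There are constants $c,C>0$ such that, if $Cn\eps'^2\le\log|\mathcal G|$, the minimax $L_p(M)$ risk over $F_0+\mathcal G$ is at least $c\eps$.
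\end{lemma}
\begin{proof}
A grid has at most one point $t$ in $Q$. If it has none, the cell probabilities do not depend on $g$. Otherwise, $g$ changes only the probabilities of the $2^d$ cells with corner $t$, each by $\pm g(t)$. Each of these cells contains an open cube of side $h$ inside $U$. Its probability under $F_0+g$ is therefore at least $c_0h^d/2$.

Given the grid, the $\chi^2$ divergence between the observations under $F_0+g$ and $F_0+g'$ is at most $C\{g(t)-g'(t)\}^2$. By \eqref{e:grid} and (A2), the Kullback--Leibler divergence for $n$ subjects is at most $Cn\eps'^2$. If this is at most $\frac14\log|\mathcal G|$, Fano's inequality shows that every procedure for identifying $g$ has maximal error probability at least $1/4$. By (A2), the pairwise $L_p(M)$ distances are at least $c\eps$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:local}]
Let $c_0\in(0,1]$ be a lower bound for the density of $F_0$ on $U$. Apply Lemma \ref{l:tile} with $\eps=c_3\rho_n$, where $c_3$ is a small constant. By (a) and (b), $F_0+\mathcal G_\eps\subset\mathcal N_\eta$ for large $n$. Under the additional assumptions, stability also gives $F_0+\mathcal G_\eps\subset\Flc$.

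By \eqref{e:BGL}, or its counterpart for $d=1$, we have $\eps\le n^{-1/4}$ for large $n$. Lemma \ref{l:scale} then gives $\Lambda(\eps)\ge c\Lambda(1/n)$, so
\[
\log|\mathcal G_\eps|\ge c\Lambda(1/n)/\eps=c\,c_3^{-3}\,n\eps^2 .
\]
For small $c_3$, property (c) and Lemma \ref{l:fano} give a risk of at least $c\eps$. None of the constants depends on $\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
\emph{Lower bounds.} Theorem \ref{t:local} with $F_0=F_*$ gives $R_n(\Fun)\ge c\rho_n$ for every $d$, and $R_n(\Flc)\ge c\rho_n$ for $d\ge3$. For the other bounds, apply Lemma \ref{l:fano} to the bumps \eqref{e:bump}, with $m=\lceil Cn^{1/(2r+d)}\rceil$ and $C$ large. This gives the lower bound $cn^{-r/(2r+d)}$ in both $L_1(M)$ and $L_2(M)$. Take $r=\max(d,2)$ for $\Flc$ and $r=d+2$ for $\Flcd$. This also proves the remark after the theorem.

\emph{Upper bounds.} We use the standard least squares estimator on a net. Let $\mathcal C$ be a minimal $\eps$-net of a class $\mathcal F$, with its members truncated to $[0,1]$. The indicators $1\{X_i\le t\}$, $t\in\mathcal T_i$, are observed. Let $\hat F$ minimize $\sum_iL_i(G)$ over $G\in\mathcal C$, where
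\[
L_i(G):=\frac1{|\mathcal T_i|}\sum_{t\in\mathcal T_i}\big(1\{X_i\le t\}-G(t)\big)^2 .
\]
Under $F$, the variable $W_i(G):=L_i(G)-L_i(F)$ is bounded by one in absolute value. Its mean is $\|G-F\|_M^2$, and its second moment is at most $4\|G-F\|_M^2$. Bernstein's inequality shows that, with probability at least $1-2|\mathcal C|e^{-s}$,
\[
\Big|\frac1n\sum_iW_i(G)-\|G-F\|_M^2\Big|\le\frac12\|G-F\|_M^2+\frac{Cs}n\qquad\text{for all }G\in\mathcal C .
\]
On this event, $\|\hat F-F\|_M^2\le3\min_{G\in\mathcal C}\|G-F\|_M^2+Cs/n$. Using (A3) and integrating over $s$, we obtain
\[
R_n(\mathcal F)^2\le C\Big\{\eps^2+\frac{1+H(\eps,\mathcal F)}n\Big\}.
\]
For $\Fun$, take $\eps=\rho_n$, so that $H(\eps)\le\Lambda(1/n)/\eps=n\eps^2$ for large $n$. This bound also applies to $\Flc$. For $\Flc$ with $d\le2$, take $\eps=n^{-2/(d+4)}$. For $\Flcd$, take $\eps=n^{-(d+2)/(3d+4)}$. Theorem \ref{t:entropy} gives the stated upper bounds in these two cases. The explicit orders and bounds for $\rho_n$ follow from the entropy results quoted in Section \ref{s:main}.
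\end{proof}

\begin{proof}[Proof of Theorem \ref{t:mle}]
Let $p_F$ be the density of one observation with respect to the law of the grid and counting measure on its cells. Put $p_0:=p_{F_0}$ and $\bar p_F:=(p_F+p_0)/2$.

Each cell probability is a signed sum of at most four terms. Each term is a constant, a value of $F$ at a grid point, or a value of a margin of $F$ at an inspection time. The margins are log-concave. By Theorem \ref{t:entropy}(i), (A3) and \eqref{e:grid}, the class $\{p_F:F\in\Flc\}$ has $L_2$ bracketing entropy at most $C/\eps$. Since $\bar p_F\ge p_*/2$, the class $\{\bar p_F\}$ has Hellinger bracketing entropy at most $C/\eps$.

Theorem 1 of Wong and Shen (1995) gives universal constants $k_1,\dots,k_4>0$ with the following property. Suppose that the Hellinger bracketing entropy $H_{\mathcal P}$ of a class $\mathcal P$ of densities satisfies
\[
\int_0^{\sqrt2\eps}H_{\mathcal P}(u/k_3)^{1/2}\,du\le k_4\sqrt n\,\eps^2 .
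\]
Then, outside an event of outer probability at most $4e^{-k_2n\eps^2}$, every $p\in\mathcal P$ with $\|\sqrt p-\sqrt{p_0}\|_2\ge\eps$ has log-likelihood ratio against $p_0$ below $-k_1n\eps^2$.

For $\mathcal P=\{\bar p_F\}$, the condition holds with $\eps=Cn^{-1/3}$. By concavity of the logarithm, the log-likelihood ratio of $\bar p_{\hat F_{lc}}$ is at least $\{l(\hat F_{lc})-l(F_0)\}/2\ge-1/2$. Hence its Hellinger distance from $p_0$ is $O_p(n^{-1/3})$. Finally, at every point $t$ of a given grid,
\[
|F(t)-F_0(t)|\le\sum_{\text{cells}}|\bar p_F-p_0|\le2\Big\{\sum_{\text{cells}}\big(\sqrt{\bar p_F}-\sqrt{p_0}\big)^2\Big\}^{1/2}.
\]
Squaring, and averaging over $t$ and the grid, completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Blei, R., F.~Gao, and W.~V. Li (2007). Metric entropy of high dimensional distributions. \emph{Proceedings of the American Mathematical Society} 135, 4009--4018.
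\item Bronshtein, E.~M. (1976). $\eps$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal} 17, 393--398.
\item Chu, C.~W., H.~K. Ling, and C.~Yuan (2024). Nonparametric estimation for a log-concave distribution function with interval-censored data. arXiv:2411.19878.
\item Doss, C.~R. and J.~A. Wellner (2016). Global rates of convergence of the MLEs of log-concave and $s$-concave densities. \emph{The Annals of Statistics} 44, 954--981.
\item D\"umbgen, L., S.~Freitag, and G.~Jongbloed (2004). Consistency of concave regression with an application to current-status data. \emph{Mathematical Methods of Statistics} 13, 69--81.
\item D\~ung, D., V.~Temlyakov, and T.~Ullrich (2018). \emph{Hyperbolic Cross Approximation}. Cham: Birkh\"auser.
\item Fang, B., A.~Guntuboyina, and B.~Sen (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy--Krause variation. \emph{The Annals of Statistics} 49, 769--792.
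\item Gao, F. and J.~A. Wellner (2013). Global rates of convergence of the MLE for multivariate interval censoring. \emph{Electronic Journal of Statistics} 7, 364--380.
\item Gao, F. and J.~A. Wellner (2017). Entropy of convex functions on $\R^d$. \emph{Constructive Approximation} 46, 565--592.
\item Groeneboom, P. and J.~A. Wellner (1992). \emph{Information Bounds and Nonparametric Maximum Likelihood Estimation}. Basel: Birkh\"auser.
\item Guntuboyina, A. and B.~Sen (2013). Covering numbers for convex functions. \emph{IEEE Transactions on Information Theory} 59, 1957--1965.
\item Kim, A.~K.~H. and R.~J. Samworth (2016). Global rates of convergence in log-concave density estimation. \emph{The Annals of Statistics} 44, 2756--2779.
\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum} 34, 335--343.
\item Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. New York: Springer.
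\item Vanobbergen, J., L.~Martens, D.~Declerck, and M.~Lesaffre (2000). The Signal Tandmobiel project: a longitudinal intervention oral health promotion study in Flanders (Belgium), baseline and first year results. \emph{European Journal of Paediatric Dentistry} 2, 87--96.
\item Wong, W.~H. and X.~Shen (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{The Annals of Statistics} 23, 339--362.
\item Yang, Y. and A.~Barron (1999). Information-theoretic determination of minimax rates of convergence. \emph{The Annals of Statistics} 27, 1564--1599.
\end{list}

\end{document}
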